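# Convergence rates for likelihood ratio and divergence estimation by monotone chaining

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the convergence rates of the Nguyen–Wainwright–Jordan estimators of the likelihood ratio and the Kullback-Leibler divergence. The proof approximates each function by a decreasing sequence of upper brackets. All increments of this sequence are nonpositive, so their upper deviations are controlled by second moments alone. This removes the adaptive truncation, Bernstein norms and peeling of the standard analysis. Under the original hypotheses we obtain one finite-sample inequality that yields both rates.**

## I. Introduction

Suppose that we observe samples from two unknown distributions $\mathbb P$ and $\mathbb Q$, and wish to estimate the ratio $g_0=d\mathbb P/d\mathbb Q$ and the Kullback-Leibler (KL) divergence. Nguyen, Wainwright and Jordan [6] proposed to do both by maximizing one concave empirical criterion over a function class $\mathcal G$.

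Their main theorem [6, Theorem 7] concerns uniformly bounded classes that satisfy a bracketing entropy condition with exponent $\gamma<2$. It states that the maximizer converges to $g_0$ in Hellinger distance at the rate $n^{-1/(2+\gamma)}$. When the class is also bounded away from zero, they obtain the same rate for the divergence [6, Theorem 9], later improved to $n^{-1/2}$ [7, Theorem 2].

These results rest on the empirical process theory of maximum likelihood [10]. Written out in full, that approach has four stages:

1. A basic inequality reduces the problem to empirical processes.
2. Hellinger bounds are converted into Bernstein-type moment bounds.
3. A local maximal inequality is proved by chaining with adaptive truncation.
4. The local bounds are summed over shells around $g_0$ ("peeling").

Most of the work lies in the third stage, which is usually cited. Its difficulty is that the links of the chain are small in $L_2$ but not uniformly small, so the chain is stopped at a level that depends on the sample point.

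Our observation is that this difficulty disappears if we bound only upper deviations and let the chain descend from above. Every link after the first is then nonpositive, and an average of i.i.d. nonpositive variables has a sub-Gaussian upper tail governed by the second moment. By starting the chain at the scale of the final rate, we also avoid peeling. The resulting proof uses Markov's inequality, a union bound and a geometric series, and quotes no result of empirical process theory. It also gives the $n^{-1/2}$ rate for the divergence with no lower bound on the class.

Several ingredients come from earlier work. Adaptive truncation underlies Ossiander's theorem [8] and was streamlined by Pollard [9]. The construction closest to ours is that of van de Geer and Lederer [11, Section 6.1], who form the same running minima of upper brackets, but then seek two-sided bounds and truncate. Kaji [3] gives a recent treatment of likelihood rates through Bernstein norms. The tail bound for variables of one sign is classical; see Maurer [5]. Averaging $g$ with $g_0$ is a device of Birgé and Massart [1], also used in [6].

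One-sided uniform bounds on likelihood ratios appear in Wong and Shen [12], and Zhang [13] uses upper brackets at a single scale. Liang, Rakhlin and Sridharan [4] localize a chain by means of a negative quadratic term, as we do. What we contribute is the use of the sign of the links in place of truncation. We have not found this step in the literature.

Section II recalls the estimator and the hypotheses. Section III contains the complete proof, and Section IV records two by-products.

## II. M-estimator formulation

### A. The estimator

Let $\mathbb P$ and $\mathbb Q$ have positive densities $p_0$ and $q_0$ on a space $\mathcal X$, and put $g_0=p_0/q_0$. Let $\mathbb P_n$ and $\mathbb Q_n$ be the empirical measures of i.i.d. samples of size $n$ from $\mathbb P$ and $\mathbb Q$. The two samples need not be independent of each other, and probabilities refer to their joint law. We write $\mathbb Pf=\int f\,d\mathbb P$ and $\|f\|_{\mathbb P}=(\mathbb Pf^2)^{1/2}$, and similarly for other measures.

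For $g\ge0$, define
$$L_n(g)=\mathbb P_n\log g-\mathbb Q_ng+1,$$
with $\log0=-\infty$. Given a class $\mathcal G$ of measurable functions, the divergence $D_K=\mathbb P\log g_0$ is estimated by $\hat D_K=\sup_{g\in\mathcal G}L_n(g)$. The ratio $g_0$ is estimated by a maximizer $\hat g_n$, which is assumed to exist, as in [6]. Its error is measured by
$$h_{\mathbb Q}^2(g_0,g)=\tfrac12\|\sqrt g-\sqrt{g_0}\|_{\mathbb Q}^2 .$$

### B. Conditions on the function class

A $\delta$-bracket is a pair of functions $a\le b$ with $\|b-a\|_{\mathbb Q}\le\delta$. It contains the functions lying pointwise between $a$ and $b$. Throughout, we assume the hypotheses of [6, Theorem 7], for some constants $K,A<\infty$ and $0<\gamma<2$:

(i) $g_0\in\mathcal G$;

(ii) $0\le g\le K$ for every $g\in\mathcal G$;

(iii) for $0<\delta\le1$, the class $\bar{\mathcal G}=\{\sqrt{(g+g_0)/2}:g\in\mathcal G\}$ is covered by at most $\exp(A\delta^{-\gamma})$ $\delta$-brackets.

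Since $\mathbb Qg_0=1$, we have $K\ge1$.

## III. Convergence rates

### A. Set-up and elementary inequalities

Put
$$\epsilon=n^{-1/(2+\gamma)},\qquad \delta_j=2^{-j}\epsilon\quad(j\ge0),$$
so that $\epsilon^{-\gamma}=n\epsilon^2\ge1$. For $g\in\mathcal G$, write
$$s=\sqrt{(g+g_0)/2},\qquad s_0=\sqrt{g_0},\qquad \rho=\|s-s_0\|_{\mathbb Q}.$$
Then $s_0/\sqrt2\le s\le\sqrt K$ and $d\mathbb P=s_0^2\,d\mathbb Q$.

Concavity of $L_n$ gives
$$\tfrac12\big(L_n(g)-L_n(g_0)\big)\le L_n(s^2)-L_n(g_0)=2\,\mathbb P_n\log\frac{s}{s_0}+\mathbb Q_n(s_0^2-s^2).\tag{1}$$
Since $g-g_0=2(s^2-s_0^2)$ and $s\le\sqrt g+s_0$, we also have
$$|\sqrt g-s_0|=\frac{2(s+s_0)}{\sqrt g+s_0}\,|s-s_0|\le4|s-s_0|,\qquad\text{so}\qquad h_{\mathbb Q}^2(g_0,g)\le8\rho^2.\tag{2}$$

Let $\psi(x)=e^x-1-x$. Taylor's formula for $x\le0$ and the power series for $0\le x\le1$ show that
$$\psi(x)\le x^2\qquad\text{for all }x\le1.\tag{3}$$

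The next two lemmas hold for any distribution and its empirical measure. We state them for $\mathbb P$ and use them for $\mathbb Q$ as well. The first is the Chernoff bound.

**Lemma 1.** *Let $w$ be $\mathbb P$-integrable and $\tau\ge0$. With probability at least $1-e^{-\tau}$,*
$$(\mathbb P_n-\mathbb P)w\le\mathbb P\psi(w)+\tau/n.$$

*Proof:* We may assume that $\mathbb Pe^w<\infty$. The inequality then reads $n\mathbb P_nw\le n\mathbb P(e^w-1)+\tau$. The claim follows from Markov's inequality, because
$$\mathbb E\,e^{n\mathbb P_nw}=(\mathbb Pe^w)^n\le e^{n\mathbb P(e^w-1)}.\qquad\blacksquare$$

### B. Monotone chaining

The second lemma makes the first uniform over a class, at a cost of order $\epsilon^2$.

**Lemma 2.** *Let $\mathcal F$ be a class of $\mathbb P$-integrable functions. For each $j\ge0$, let $\mathcal U_j$ be a fixed set of at most $\exp(A\delta_j^{-\gamma})$ functions. Suppose that each $f\in\mathcal F$ is assigned functions $u_j=u_j(f)\in\mathcal U_j$ with*
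$$f\le u_j,\qquad\|u_j-f\|_{\mathbb P}\le2\delta_j.$$
*Then for every $t\ge0$, with probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy*
$$(\mathbb P_n-\mathbb P)f\le\mathbb P\psi(u_0)+\eta,\qquad \eta:=C_0\epsilon^2+2t/n,$$
*where $C_0\ge4$ depends only on $A$ and $\gamma$.*

*Proof:* Let $m_j=\min(u_0,\dots,u_j)$. Define the links $\Delta_0=u_0$ and $\Delta_j=m_j-m_{j-1}$ for $j\ge1$. Since $f\le m_j\le m_{j-1}\le u_{j-1}$,
$$\Delta_j\le0\quad\text{and}\quad\|\Delta_j\|_{\mathbb P}\le4\delta_j\qquad(j\ge1).\tag{4}$$
The link $\Delta_j$ is determined by $u_0,\dots,u_j$. As $f$ varies, the logarithm of the number of possible links at level $j$ is therefore at most
$$\sum_{k=0}^jA\delta_k^{-\gamma}\le B\,2^{j\gamma}n\epsilon^2,\qquad B:=\frac{A}{1-2^{-\gamma}}.$$

Apply Lemma 1 to every possible $w=\lambda_j\Delta_j$ with $\tau=\tau_j$, where
$$\lambda_j=2^{j(1+\gamma/2)},\qquad\tau_j=B\,2^{j\gamma}n\epsilon^2+t+j+1.$$
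Outside an event of probability at most $\sum_{j\ge0}e^{-t-j-1}\le e^{-t}$, we obtain, for all $f$ and $j$,
$$(\mathbb P_n-\mathbb P)\Delta_j\le\frac{\mathbb P\psi(\lambda_j\Delta_j)}{\lambda_j}+\frac{\tau_j}{n\lambda_j}.\tag{5}$$

Put $\theta=2^{\gamma/2-1}<1$. For $j=0$, the first term on the right of (5) is $\mathbb P\psi(u_0)$. For $j\ge1$, the link is nonpositive, so (3) applies *however large $\lambda_j$ is*. By (4), the first term is then at most $16\lambda_j\delta_j^2=16\,\theta^j\epsilon^2$. For every $j\ge0$, the second term is at most $B\theta^j\epsilon^2+2^{-j}(t+j+1)/n$.

Summing (5) over $0\le j\le J$ gives
$$(\mathbb P_n-\mathbb P)m_J\le\mathbb P\psi(u_0)+\frac{16+B}{1-\theta}\,\epsilon^2+\frac{2t+4}{n}\le\mathbb P\psi(u_0)+\eta,$$
with $C_0=4+(16+B)/(1-\theta)$. Finally, $f\le m_J\le u_J$ implies
$$(\mathbb P_n-\mathbb P)f\le(\mathbb P_n-\mathbb P)m_J+\mathbb P(m_J-f)\le\mathbb P\psi(u_0)+\eta+2\delta_J.$$
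Let $J\to\infty$. $\blacksquare$

### C. Convergence rate for the density ratio

We now apply Lemma 2 to the two terms on the right of (1).

**Theorem 3.** *Assume (i)–(iii). There is a constant $C$, depending only on $A$ and $\gamma$, such that for all $n\ge1$ and $t\ge0$, with probability at least $1-2e^{-t}$,*
$$L_n(g)-L_n(g_0)+\tfrac1{16}h_{\mathbb Q}^2(g_0,g)\le CK\Big(n^{-2/(2+\gamma)}+\frac tn\Big)\quad\text{for all }g\in\mathcal G.\tag{6}$$
*In particular, $h_{\mathbb Q}(g_0,\hat g_n)=O_P(n^{-1/(2+\gamma)})$.*

*Proof:* For each $j$, fix a cover of $\bar{\mathcal G}$ by $\delta_j$-brackets as in (iii), and assign to each $s$ a bracket $[a_j,b_j]$ containing it. Replacing $a_j$ by its positive part, we may assume $0\le a_j\le s\le b_j$. Write $a=a_0$ and $b=b_0$. In $L_2(\mathbb Q)$, both lie within $\epsilon$ of $s$, and hence within $\rho+\epsilon$ of $s_0$.

*The sample from $\mathbb P$.* Take $f=\log(s/s_0)$ and $u_j=\log(b_j/s_0)$. The function $f$ is $\mathbb P$-integrable, as it lies between $-\log\sqrt2$ and $s/s_0$. Moreover,
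$$0\le u_j-f\le\frac{b_j-s}{s}\le\sqrt2\,\frac{b_j-s}{s_0},$$
so $\|u_j-f\|_{\mathbb P}\le\sqrt2\,\delta_j$. By Lemma 2, with probability at least $1-e^{-t}$ we have $\mathbb P_nf\le\mathbb P\big(f+\psi(u_0)\big)+\eta$ for all $s$.

The inequalities $\log(s/b)\le-(b-s)/b$ and $s_0^2/b\ge2s_0-b$ give, pointwise,
$$\begin{aligned}s_0^2\big(f+\psi(u_0)\big)&=s_0(b-s_0)+s_0^2\log(s/b)\\&\le s_0(b-s_0)-(b-s)(2s_0-b)\\&=s_0(s-s_0)+(b-s)(b-s_0).\end{aligned}$$
Integrating against $\mathbb Q$ and using the Cauchy–Schwarz inequality, we find
$$\mathbb P_n\log\frac s{s_0}\le\mathbb Q\big[s_0(s-s_0)\big]+\epsilon(\rho+\epsilon)+\eta.\tag{7}$$

*The sample from $\mathbb Q$.* Now take $f=(s_0^2-s^2)/(8K)$ and $u_j=(s_0^2-a_j^2)/(8K)$. Since $a_j$, $s$ and $s_0$ take values in $[0,\sqrt K]$,
$$0\le u_j-f\le s-a_j,\qquad|u_0|\le\frac{|a-s_0|}{4\sqrt K}\le1.$$
Thus Lemma 2 applies under $\mathbb Q$, and (3) gives $\mathbb Q\psi(u_0)\le(\rho+\epsilon)^2/(16K)$. Multiplying by $8K$, we obtain with probability at least $1-e^{-t}$, for all $s$,
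$$\mathbb Q_n(s_0^2-s^2)\le\mathbb Q(s_0^2-s^2)+\tfrac12(\rho+\epsilon)^2+8K\eta.\tag{8}$$

*Conclusion.* Insert (7) and (8) into (1), and note that $2s_0(s-s_0)+s_0^2-s^2=-(s-s_0)^2$. With probability at least $1-2e^{-t}$, for all $g\in\mathcal G$,
$$\begin{aligned}\tfrac12\big(L_n(g)-L_n(g_0)\big)&\le-\rho^2+2\epsilon(\rho+\epsilon)+\tfrac12(\rho+\epsilon)^2+10K\eta\\&\le-\tfrac14\rho^2+12\epsilon^2+10K\eta,\end{aligned}$$
where the last step uses $3\rho\epsilon\le\rho^2/4+9\epsilon^2$. By (2), this proves (6) with $C=24+20C_0$.

By (i), $L_n(\hat g_n)\ge L_n(g_0)$. Hence, on the same event, $h^2_{\mathbb Q}(g_0,\hat g_n)\le16CK(1+t)\epsilon^2$. $\blacksquare$

**Remarks:** The event used above is defined by countably many inequalities for fixed functions, so it is measurable. If an estimator is not measurable, the $O_P$ statements hold in outer probability.

As an example, let $\mathcal G$ consist of the nonnegative functions in a ball of the Sobolev space $W_2^\alpha([0,1]^d)$, with $\alpha>d/2$. This class is uniformly bounded and has sup-norm metric entropy $O(\delta^{-d/\alpha})$ [2]. If $g_0\in\mathcal G$ is bounded away from zero, then $g\mapsto s$ is Lipschitz in the sup-norm, and (iii) holds with $\gamma=d/\alpha$. Theorem 3 then gives the rate $n^{-\alpha/(2\alpha+d)}$. The matching minimax lower bound [6, Proposition 8] is a separate statement, which we neither use nor reprove.

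### D. Convergence rate for the divergence

The divergence requires no further chaining.

**Theorem 4.** *Under (i)–(iii),*
$$\hat D_K-D_K=(\mathbb P_n-\mathbb P)\log g_0-(\mathbb Q_n-\mathbb Q)g_0+R_n,\tag{9}$$
*where $0\le R_n=O_P(n^{-2/(2+\gamma)})$. Consequently, $|\hat D_K-D_K|=O_P(n^{-1/2})$.*

*Proof:* Since $\mathbb Qg_0=1$, identity (9) holds with $R_n=\hat D_K-L_n(g_0)$. This is nonnegative by (i). Taking the supremum over $g$ in (6) shows that $R_n=O_P(n^{-2/(2+\gamma)})$, which is $o_P(n^{-1/2})$ because $\gamma<2$.

Both $\mathbb Qg_0^2$ and $\mathbb P(\log g_0)^2=\mathbb Q[g_0(\log g_0)^2]$ are finite, since $x^2$ and $x(\log x)^2$ are bounded on $(0,K]$. By Chebyshev's inequality, the other two terms in (9) are $O_P(n^{-1/2})$. $\blacksquare$

Theorem 4 contains [6, Theorem 9] and [7, Theorem 2(b)], and dispenses with their lower bound on $\mathcal G$.

## IV. Other results

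**Limit distribution:** If the two samples are independent, then (9) and the central limit theorem give
$$\sqrt n\,(\hat D_K-D_K)\ \xrightarrow{d}\ N\big(0,\ \operatorname{Var}_{\mathbb P}(\log g_0)+\operatorname{Var}_{\mathbb Q}(g_0)\big).$$
When $\mathbb P\ne\mathbb Q$ the variance is positive, so $n^{-1/2}$ is the exact order of the error. The introduction of [6] and the last line of its proof of Theorem 9 mention the faster order $n^{-2/(2+\gamma)}$, although that theorem does not assert it. The faster order holds for the remainder $R_n$, but for $\mathbb P\ne\mathbb Q$ it fails for $\hat D_K-D_K$.

**General entropy:** Monotone chaining does not depend on polynomial entropy growth. In Lemma 2, let $\epsilon>0$ and the finite sets $\mathcal U_j$ be arbitrary. For $j\ge1$, choose
$$\tau_j=t+j+1+\sum_{k=0}^j\log|\mathcal U_k|,\qquad\lambda_j=\frac{\sqrt{\tau_j/n}}{4\delta_j}.$$
By (3) and (4), the right side of (5) is then at most $8\delta_j\sqrt{\tau_j/n}$. Summing and passing to the limit as before, we obtain with probability at least $1-e^{-t}$
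$$\sup_{f\in\mathcal F}\sqrt n\,(\mathbb P_n-\mathbb P)\big(f-u_0(f)\big)\le8\sum_{j\ge1}\delta_j\sqrt{\tau_j}.$$
This bound needs only upper brackets of small $L_2$ width, and no boundedness assumption.
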